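# Achieving a Condition-Number-Free Leading Rate for Distributed Nonconvex-Strongly-Concave Minimax Optimization under Dual Second-Order Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we prove that the condition number $\kappa$ can be removed from the leading term of the sample complexity of stochastic nonconvex-strongly-concave minimax optimization, provided that the dual gradient has an $H$-Lipschitz Jacobian. TiAda and D-AdaST were analyzed under this condition. Without it, a factor $\kappa$ is known to be necessary.

We propose D-TraDA, a single-loop decentralized method for unconstrained or compact dual sets that uses only independent stochastic gradients of bounded variance. It needs no problem constants. After a polynomial transient, its expected primal gradient norm is $O((nK)^{-1/4})+O(K^{-2/7})$ for $K$ iterations on $n$ nodes. Strong concavity, dual noise, heterogeneity and the network affect only the second term.

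For unconstrained problems with known constants and unrestricted communication, we also determine the per-node sample complexity up to absolute constants:
$$
\Theta\!\left(\frac{\sigma^2}{n}\left[\frac{L\Delta}{\epsilon^4}+\min\left\{\frac{\kappa L\Delta}{\epsilon^4},\frac{\kappa^{7/4}\sqrt H\,\Delta}{\epsilon^{7/2}}\right\}+\frac{\kappa^2}{\epsilon^2}\right]\right).
$$
Here $L$ is the smoothness constant, $\sigma^2$ is the variance, and $\Delta$ bounds the initial primal and dual gaps. The formula holds when $\kappa\ge4$, $\epsilon^2\le cL\Delta$ for an absolute constant $c$, and $\sigma^2\ge n\epsilon\sqrt{L\Delta}$.

## 1 Introduction

Robust training, distributionally robust learning and related tasks ask a network of nodes to solve
$$
\min_{x\in\mathbb R^p}\max_{y\in\mathcal Y}f(x,y)
$$
from stochastic gradients. In the nonconvex-strongly-concave (NC-SC) setting, $f$ is $L$-smooth and $\mu$-strongly concave in $y$. The goal is an $\epsilon$-stationary point of $\Phi(x)=\max_y f(x,y)$, that is, a point with $\|\nabla\Phi(x)\|\le\epsilon$. The natural benchmark is smooth minimization, which costs $\Theta(L\Delta\sigma^2\epsilon^{-4})$ samples in total (Arjevani et al., 2023).

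Huang et al. (2024) approached this benchmark with D-AdaST, a distributed method that needs no problem constants and has complexity $\tilde O(\epsilon^{-(4+\delta)})$. They identify two transient times. After the first, the dual variable moves fast enough to follow the maximizer. After the second, some network terms become negligible. Even beyond both times, the slowest terms of their bound carry powers of $\kappa=L/\mu$ and of the inverse spectral gap.

Recent lower bounds suggest that the factor $\kappa$ is permanent: $\Omega(\kappa L\Delta\sigma^2\epsilon^{-4})$ samples are necessary on general smooth NC-SC problems (Wu et al., 2026; S. Zhang et al., 2026; Zhou, 2026). However, Huang et al. make one more assumption, namely that $\nabla^2_{xy}f$ and $\nabla^2_{yy}f$ are Lipschitz. This says nothing about $\nabla^2_{xx}f$, so it cannot improve the exponent 4. Its effect on the factor $\kappa$ has not been determined. This leads to the question we study:

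*If the dual gradient has a Lipschitz Jacobian, does distributed minimax optimization eventually cost no more samples than minimization, and from what accuracy on?*

**Contributions.** We answer both parts of the question for oracles of bounded variance.

- We propose D-TraDA, a single-loop, parameter-agnostic method with one communication round per iteration. For unconstrained or compact dual sets and a sufficiently long horizon, its expected gradient norm has a leading term free of $\mu$, the dual noise and the network (Theorem 2). Tuning two scalars gives $O(L\Delta\sigma_x^2/(n\epsilon^4))+O(\epsilon^{-7/2})$ samples per node, where $\sigma_x^2$ is the primal variance and the first constant is absolute. At high accuracy this improves on the best bound we know of by a factor $\kappa$.

- We prove a lower bound for all randomized algorithms on unconstrained problems (Theorem 1). At high accuracy, the maximization costs at least a constant times $\kappa^{7/4}\sqrt H\Delta\sigma_y^2/(n\epsilon^{7/2})$ samples per node, where $\sigma_y^2$ is the dual variance.

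- We match this lower bound up to absolute constants when both variances equal $\sigma^2\ge n\epsilon\sqrt{L\Delta}$ (Theorem 3). The matching method uses the problem constants and exact averaging. This identifies the accuracy at which $\kappa$ leaves the complexity. It also gives the tight high-accuracy complexity when the whole Hessian is Lipschitz (Corollary 2).

### 1.1 Related Works

**Stochastic NC-SC methods.** The known upper bounds went from $O(\kappa^3\epsilon^{-4})$ (Lin et al., 2020) to $O(\kappa^2\epsilon^{-4})$ (Yang et al., 2022) and then to $O(\kappa\epsilon^{-4})$ (X. Zhang et al., 2022). Wu et al. (2026) determine the complexity without second-order smoothness up to logarithms. Their stochastic terms are $\kappa L\Delta\sigma^2\epsilon^{-4}+\kappa^2\sigma^2\epsilon^{-2}$.

Our lower bound uses the quadratic lift of S. Zhang et al. (2026) and a two-point argument like that of Wu et al. Our second algorithm follows the proximal approach of Rafique et al. (2022), with one final refinement as in Wu et al.

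Chen et al. (2021), X. Li et al. (2023) and Huang et al. (2024) assume dual second-order smoothness, but $\kappa$ remains in their leading terms. Better exponents are available from stronger oracles, such as paired evaluations of one sample (Luo et al., 2020; Xian et al., 2021) or Hessian information (Cai et al., 2024; F. Zhang et al., 2026). We use neither.

**Parameter-agnostic methods and gradient transport.** TiAda (X. Li et al., 2023) and D-AdaST separate the two time scales without problem constants, at the price of $\delta$ in the exponent. Gong et al. (2025) and Zhai et al. (2026) avoid this loss with normalized or orthogonalized updates. Removing $\delta$ is therefore not new. Our contribution concerns the coefficient of the optimal rate.

Several of our tools come from minimization:

- Gradient transport is due to Arnold et al. (2019).
- Cutkosky and Mehta (2020) combined it with normalized momentum to obtain $O(\epsilon^{-7/2})$ for Hessian-Lipschitz functions.
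- Arjevani et al. (2020) and Tran and Cutkosky (2022) correct gradient estimates with Hessian-vector products. The former also prove lower bounds under higher-order smoothness.
- J. Li et al. (2024) combined normalization with gradient tracking (Pu and Nedić, 2021) to avoid network parameters.

Our main observation is that transport along the smooth blocks of the Hessian alone makes every $\kappa$-dependent error lower order.

**Notations.** We write $z=(x,y)$ and use $\|\cdot\|$ for Euclidean and operator norms. The closed ball with center $c$ and radius $r$ is $B(c,r)$. We set $\mathbf J=\mathbf 1\mathbf 1^T/n$ and $y^*(x)=\arg\max_{y\in\mathcal Y}f(x,y)$. A bar denotes an average over nodes. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$.

## 2 Distributed Minimax Methods with Gradient Transport

We consider $n$ nodes that communicate through a weight matrix $W$ and solve
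$$
\min_{x\in\mathbb R^p}\max_{y\in\mathcal Y}\ f(x,y)=\frac1n\sum_{i=1}^nf_i(x,y), \tag{1}
$$
where $\mathcal Y\subseteq\mathbb R^d$ is closed and convex. For $a\in\{x,y\}$, node $i$ can request an estimate $g_i^a(z)$ of $\nabla_af_i(z)$ with variance at most $\sigma_a^2$. Each request uses one fresh sample. All nodes start from $z_0=(x_0,y_0)\in\mathbb R^p\times\mathcal Y$, and
$$
\Phi(x_0)-\inf\Phi\le\Delta,\qquad \Phi(x_0)-f(z_0)\le\Delta_y .
$$
The assumptions are stated formally in Section 3.1. We first show which costs of the maximization are unavoidable, and then describe the algorithm.

### 2.1 The Unavoidable Cost of Maximization

The factor $\kappa$ can be seen in the lifted function
$$
f(x,y)=\psi(y)-\mu\Big\|y-\frac{\sqrt\kappa}{2}x\Big\|^2, \tag{2}
$$
where $\psi$ is nonconvex and $\mu$-smooth. An $\epsilon$-stationary point of $\Phi$ yields an $O(\epsilon/\sqrt\kappa)$-stationary point of $\psi$. For the hardest $\psi$, finding one takes $\Omega(\kappa\epsilon^{-4})$ samples.

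The Hessian of that $\psi$, however, has a Lipschitz constant proportional to $1/\epsilon$. When this constant is bounded by $H$, the construction gives the middle term of
$$
\mathsf N(\epsilon):=\frac1n\left[\frac{L\Delta\sigma_x^2}{\epsilon^4}+\frac{\Delta\sigma_y^2}{\epsilon^4}\min\Big\{\kappa L,\ \kappa^{7/4}\sqrt{H\epsilon}\Big\}+\frac{\kappa^2\sigma_y^2}{\epsilon^2}\right]. \tag{3}
$$

Consider all instances, in all dimensions, that satisfy Assumptions 1–3 with $\mathcal Y=\mathbb R^d$ and $\Delta_y\le\Delta$. Let $N^*(\epsilon)$ be the smallest per-node sample budget with which some randomized algorithm finds an $\epsilon$-stationary point of every such instance with probability at least $2/3$. The algorithm may know all constants and may communicate without restriction.

**Theorem 1.** *There is an absolute constant $c>0$ such that $N^*(\epsilon)\ge c\,\mathsf N(\epsilon)$ whenever $\kappa\ge4$, $H\ge0$ and $0<\epsilon^2\le cL\Delta$.*

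**Remark 1.** The first term of (3) is the cost of minimization. For fixed $H$, both terms that contain $\kappa$ are $O(\epsilon^{-7/2})$. The theorem therefore leaves room for a leading term free of $\kappa$.

### 2.2 The Proposed D-TraDA Algorithm

A momentum estimate lags behind a moving iterate. This causes two problems here. Errors in the dual gradient are amplified by up to $\kappa$ when they reach $\nabla\Phi$. In addition, $y$ may need to move $\kappa$ times faster than $x$, which increases the lag of the primal estimate.

Both lags can be corrected using only $\nabla^2_{xy}f$ and $\nabla^2_{yy}f$. We correct the dual estimate for the motion of both variables, and the primal estimate for the motion of $y$ only. The remaining first-order lag is that of $\nabla_xf$ under the motion of $x$, as in minimization.

The correction is a finite difference of independent samples. Fix a radius $r>0$, and let $\pi_r(y)$ be a point near $y$ with $B(\pi_r(y),r)\subseteq\mathcal Y$ (Assumption 5). For $z=(x,y)$ and $s\ne0$, define the *probe*
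$$
D_i^a(z;s)=\frac{\|s\|}{2r}\left[g_i^a\Big(z^\circ+\frac{rs}{\|s\|}\Big)-g_i^a\Big(z^\circ-\frac{rs}{\|s\|}\Big)\right],\qquad z^\circ=(x,\pi_r(y)),
$$
and set $D_i^a(z;0)=0$. Both query points are feasible.

---

**Algorithm 1: Distributed Transported Descent Ascent (D-TraDA)**

**Initialization:** step lengths $\eta_x,\eta_y>0$, weights $\beta_x,\beta_y\in(0,1]$ and radius $r$. Set $z_{i,0}=z_0$ and $v_{i,0}^a=m_{i,0}^a=g_i^a(z_0)$ for $a\in\{x,y\}$.

For $k=0,\dots,K-1$, each node $i$ does the following.

1. Choose the steps, with $0/0=0$:
$$
\delta_{i,k}^x=-\eta_x\frac{v_{i,k}^x}{\|v_{i,k}^x\|},\qquad
\delta_{i,k}^y\in\arg\max\big\{\langle v_{i,k}^y,\delta\rangle:\ \|\delta\|\le\eta_y,\ y_{i,k}+\delta\in\mathcal Y\big\}.
$$

2. Mix the iterates: $z_{i,k+1}=\sum_jW_{ij}(z_{j,k}+\delta_{j,k})$, where $\delta_{j,k}=(\delta_{j,k}^x,\delta_{j,k}^y)$.

3. Set $s_{i,k}^x=(0,\,y_{i,k+1}-y_{i,k})$ and $s_{i,k}^y=z_{i,k+1}-z_{i,k}$. For $a\in\{x,y\}$, transport the local estimate:
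$$
m_{i,k+1}^a=(1-\beta_a)\big(m_{i,k}^a+D_i^a(z_{i,k+1};s_{i,k}^a)\big)+\beta_a\,g_i^a(z_{i,k+1}).
$$

4. Track the averages: $v_{i,k+1}^a=\sum_jW_{ij}v_{j,k}^a+m_{i,k+1}^a-m_{i,k}^a$.

---

Each iteration uses at most six samples per node, and the messages of Steps 2 and 4 can be sent in one round. When $\mathcal Y=\mathbb R^d$, the dual step is $\eta_yv_{i,k}^y/\|v_{i,k}^y\|$. In general it is a first-order trust-region step, with ties broken by a fixed measurable rule.

## 3 Convergence Analysis

### 3.1 Assumptions

**Assumption 1 (Strong concavity).** For every $x$, the average $f(x,\cdot)$ is $\mu$-strongly concave on $\mathcal Y$.

**Assumption 2 (Smoothness).** On $\mathbb R^p\times\mathcal Y$, the maps $\nabla_xf_i$ and $\nabla_yf_i$ are $L$-Lipschitz, with $L\ge\mu$. The map $\nabla_yf_i$ is differentiable, and its Jacobian is $H$-Lipschitz.

We let $L_x\le L$ denote a Lipschitz constant of the maps $\nabla_xf_i$ with respect to $x$ alone.

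**Assumption 3 (Stochastic gradients).** Given its query point, each call $g_i^a(z)$ is independent of the past and of simultaneous calls. It has mean $\nabla_af_i(z)$ and satisfies $\mathbb E\|g_i^a(z)-\nabla_af_i(z)\|^2\le\sigma_a^2$.

**Assumption 4 (Graph connectivity).** The matrix $W$ is nonnegative and doubly stochastic, and $\rho_W:=\|W-\mathbf J\|^2<1$.

**Assumption 5 (Dual set).** There are $r_0\in(0,\infty]$, $\chi\ge0$ and known maps $\pi_r$ such that
$$
B(\pi_r(y),r)\subseteq\mathcal Y,\qquad\|\pi_r(y)-y\|\le\chi r
$$
for all $y\in\mathcal Y$ and all finite $r\in(0,r_0]$.

**Remark 2.** Assumption 5 holds for $\mathbb R^d$ with $\chi=0$. It also holds for every compact convex set, once we work in its affine hull. Indeed, if $B(y_c,r_0)\subseteq\mathcal Y\subseteq B(y_c,R)$, take $\pi_r(y)=y+(r/r_0)(y_c-y)$ and $\chi=R/r_0$.

**Remark 3.** The assumptions of Huang et al. (2024) imply Assumptions 1–5. Their smoothness condition gives $H=\sqrt2L$. Their bound $C$ on stochastic gradients gives $\sigma_x,\sigma_y\le C$ and, together with strong concavity, $\operatorname{diam}\mathcal Y\le2C/\mu$. We do not need bounded gradients, concavity of the individual $f_i$, or differentiability of $y^*$. Heterogeneity enters only through its initial value $\zeta$, defined by
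$$
\zeta^2=\frac1n\sum_i\|\nabla f_i(z_0)-\nabla f(z_0)\|^2 .
$$

### 3.2 Main Results

All proofs are in Appendix A.

**Theorem 2.** *Suppose that Assumptions 1–5 hold. Fix any $\gamma,\beta>0$ and run D-TraDA with*
$$
\eta_x=\gamma K^{-3/4},\quad\beta_x=\beta K^{-1/2},\quad\eta_y=K^{-5/7},\quad\beta_y=K^{-4/7},\quad r=K^{-1/7}.
$$
*If $K\ge\max\{(2\kappa\gamma)^{28},\beta^2,r_0^{-7}\}$, then*
$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla\Phi(\bar x_k)\|
\le\left(\frac\Delta\gamma+\frac{2L_x\gamma}\beta+2\sigma_x\sqrt{\frac\beta n}\right)\frac1{K^{1/4}}+\frac{C_*}{K^{2/7}} . \tag{4}
$$
*The constant $C_*$ is independent of $K$. It is bounded by a polynomial in $\kappa,L,H,\sigma_x,\sigma_y,\Delta_y,\zeta,\chi,\beta,1/\beta$ and $1/(1-\rho_W)$.*

**Corollary 1.** *Under the conditions of Theorem 2, the choice $\gamma=n^{1/4}$, $\beta=\sqrt n$ makes the first term of (4) equal to*
$$
(\Delta+2L_x+2\sigma_x)(nK)^{-1/4}.
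$$
*If $A:=(L_x\Delta\sigma_x^2/n)^{1/4}>0$, the choice $\gamma=\Delta/A$, $\beta=nA^2/\sigma_x^2$ makes it equal to*
$$
5\left(\frac{L_x\Delta\sigma_x^2}{nK}\right)^{1/4}.
$$

**Remark 4 (Optimal leading term).** The last expression is, up to an absolute constant, the optimal rate for minimizing an $L_x$-smooth function with $nK$ samples. It contains neither $\mu$ nor $\sigma_y$ nor $\rho_W$. Note that (4) bounds the expected norm, whereas Huang et al. bound the expected squared norm.

**Remark 5 (Parameter-agnostic property).** Theorem 2 holds for every $\gamma$ and $\beta$, so the algorithm needs only $K$ and $\mathcal Y$. Restarting with doubled horizons removes the need to know $K$, at the cost of a constant factor. The transient in Theorem 2 is long, and we do not claim that it is optimal. The next result gives the optimal behavior when the constants are known.

**Theorem 3.** *For $\kappa\ge1$, $H\ge0$ and $0<\epsilon^2\le L\Delta$,*
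$$
N^*(\epsilon)\lesssim\mathsf N(\epsilon)+\frac{\kappa\sigma_x^2}{n\epsilon^2}+\frac{\kappa L\Delta}{\epsilon^2}+\kappa\log(2\kappa). \tag{5}
$$
*Consequently, under the conditions of Theorem 1, if $\sigma_x=\sigma_y=\sigma$ and $\sigma^2\ge n\epsilon\sqrt{L\Delta}$, then*
$$
N^*(\epsilon)\asymp\mathsf N(\epsilon).
$$

**Remark 6 (Exact transient).** In this regime, the ratio of the cost of minimax optimization to the cost of minimization is of order
$$
1+\min\left\{\kappa,\ \frac{\kappa^{7/4}\sqrt{H\epsilon}}L\right\}+\frac{\kappa^2\epsilon^2}{L\Delta}.
$$
The middle term equals $\kappa$ for $\epsilon\ge L^2/(H\kappa^{3/2})$. It then decreases like $\sqrt\epsilon$ and reaches 1 at $\epsilon=L^2/(H\kappa^{7/2})$. When $H=0$, as for bilinear coupling with a quadratic dual, the ratio is constant as soon as $\epsilon\le\sqrt{L\Delta}/\kappa$.

**Corollary 2.** *Restrict the class that defines $N^*$ to instances whose full Hessians $\nabla^2f_i$ are $H$-Lipschitz. Let $\kappa\ge4$, $H>0$ and $\sigma_x=\sigma_y=\sigma>0$. For all sufficiently small $\epsilon$, the per-node sample complexity of this class is, up to absolute constants,*
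$$
\frac{\kappa^{7/4}\sqrt H\,\Delta\,\sigma^2}{n\,\epsilon^{7/2}} .
$$

## 4 Conclusion

When the dual gradient has a Lipschitz Jacobian, the maximization in a stochastic NC-SC problem contributes only lower-order terms to the sample complexity. D-TraDA achieves this over a network, in a single loop and without problem constants. For unconstrained problems with equal and sufficiently large primal and dual variances, we also determined the complexity up to absolute constants.

Our results are theoretical, and we have not tested the methods numerically. It remains open whether a single-loop, parameter-agnostic method can attain the optimal transient, and how much communication that would require.

## A Proof of the Main Results

**Proof sketch.** Theorem 2 rests on the two estimation errors
$$
\mathcal E_k^a=\frac1n\sum_i\|v_{i,k}^a-\nabla_af(\bar z_k)\|,\qquad
\mathcal E^a=\frac1K\sum_{k=0}^{K-1}\mathbb E\,\mathcal E_k^a,\qquad a\in\{x,y\}.
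$$
Lemma 4 bounds the gradient norm in terms of $2\mathcal E^x+8\kappa\mathcal E^y$. Lemmas 5–7 show that $\mathcal E^y=O(K^{-2/7})$, and that $\mathcal E^x$ is at most the usual momentum error for minimization plus $O(K^{-2/7})$.

Theorem 1 is proved by reductions in Section A.3. Theorem 3 is proved in Section A.5 by placing gradient transport inside a proximal point method.

### A.1 Supporting lemmas

**Lemma 1** (Danskin's theorem; cf. Lin et al., 2020, Lemma 4.3). *Under Assumptions 1 and 2, $y^*$ is $\kappa$-Lipschitz, $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$, and $\nabla\Phi$ is $2\kappa L$-Lipschitz.*

**Lemma 2** (Carmon et al., 2020; Arjevani et al., 2023, Section 4). *There is an absolute constant $C_0$ with the following property. For every integer $T\ge8$ and every $q\in(0,1]$, there is a random smooth function $\hat F$ on a Euclidean space, with an unbiased gradient oracle, such that:*

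1. *$\hat F(0)-\inf\hat F\le C_0T$, and both $\nabla\hat F$ and $\nabla^2\hat F$ are $C_0$-Lipschitz.*
2. *The oracle has variance at most $C_0(1-q)/q$.*
3. *For every randomized algorithm, with probability at least $1/2$, all of the first $(T-2)/(2q)$ query points satisfy $\|\nabla\hat F\|\ge1/2$.*

Both papers use the same function
$$
\hat F(v)=F_T\Big(U^Tv\big/\sqrt{1+\|v\|^2/R^2}\Big)+\frac{\|v\|^2}{10},\qquad R=230\sqrt T,
$$
where $F_T$ is their chain function and $U$ is a random matrix with orthonormal columns. Item 1 is from the first paper, and items 2 and 3 are from the second.

### A.2 Key lemmas

In this section Assumptions 1–5 hold, $r\le r_0$ and $\eta_y\ge2\kappa\eta_x$. For a stacked vector $\mathbf u=(u_1,\dots,u_n)$, write $|\mathbf u|^2=\frac1n\sum_i\|u_i\|^2$ and $\mathbf u^\perp=(I-\mathbf J)\mathbf u$. We repeatedly use $\frac1n\sum_i\|u_i\|\le|\mathbf u|$. Set
$$
\lambda=\sqrt{\rho_W},\qquad\tau=\frac1{1-\lambda}\le\frac2{1-\rho_W},\qquad\omega=3\tau\eta_y,\qquad b=H\omega\big((1+\chi)r+2\omega\big).
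$$

**Lemma 3 (Consensus error).** *All iterates are feasible, $|\mathbf z_k^\perp|\le\omega/2$, and $|\mathbf z_{k+1}-\mathbf z_k|\le\omega$.*

*Proof.* Each $y_{i,k+1}$ is a convex combination of points of $\mathcal Y$. Since $\|\delta_{i,k}\|\le\frac32\eta_y$, we have
$$
|\mathbf z_{k+1}^\perp|\le\lambda\big(|\mathbf z_k^\perp|+\tfrac32\eta_y\big),\qquad\mathbf z_0^\perp=0 .
$$
Hence $|\mathbf z_k^\perp|\le\frac32\lambda\tau\eta_y\le\omega/2$. Moreover, $\bar z_{k+1}-\bar z_k=\bar\delta_k$, so
$$
|\mathbf z_{k+1}-\mathbf z_k|\le\tfrac32\eta_y(1+2\lambda\tau)=\tfrac32\eta_y(1+\lambda)\tau\le\omega.\qquad\square
$$

**Lemma 4 (Descent lemma).**
$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla\Phi(\bar x_k)\|
\le\frac\Delta{K\eta_x}+2\mathcal E^x+8\kappa\mathcal E^y+\frac{4\kappa\Delta_y}{K\eta_y}+9\kappa L\omega .
$$

*Proof.* Let $y_k^*=y^*(\bar x_k)$ and $\ell_k=\|\bar y_k-y_k^*\|$. Then $\|\nabla\Phi(\bar x_k)-\nabla_xf(\bar z_k)\|\le L\ell_k$.

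*Primal step.* Every vector $G$ satisfies
$$
\langle G,\delta_{i,k}^x\rangle\le-\eta_x\|v_{i,k}^x\|+\eta_x\|G-v_{i,k}^x\|\le-\eta_x\|G\|+2\eta_x\|G-v_{i,k}^x\| .
$$
Take $G=\nabla\Phi(\bar x_k)$, average over $i$ and apply Lemma 1. This gives
$$
\Phi(\bar x_{k+1})\le\Phi(\bar x_k)-\eta_x\|\nabla\Phi(\bar x_k)\|+2\eta_x(\mathcal E_k^x+L\ell_k)+\kappa L\eta_x^2 . \tag{6}
$$

*Dual step.* Let $G=\nabla_yf(\bar z_k)$, $G_i=\nabla_yf(\bar x_k,y_{i,k})$ and $\ell_{i,k}=\|y_{i,k}-y_k^*\|$. Strong concavity and the optimality condition at $y_k^*$ give
$$
\langle G_i,y_k^*-y_{i,k}\rangle\ge\mu\ell_{i,k}^2 .
$$
Put $\delta'=\eta_y(y_k^*-y_{i,k})/\ell_{i,k}$ if $\ell_{i,k}\ge\eta_y$, and $\delta'=0$ otherwise. In both cases $\delta'$ is admissible in Step 1 of Algorithm 1, and $\langle G_i,\delta'\rangle\ge\mu\eta_y(\ell_{i,k}-\eta_y)$. Since $\delta_{i,k}^y$ maximizes $\langle v_{i,k}^y,\cdot\rangle$,
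$$
\begin{aligned}
\langle G,\delta_{i,k}^y\rangle&\ge\langle G,\delta'\rangle-2\eta_y\|v_{i,k}^y-G\|\\
&\ge\mu\eta_y(\ell_{i,k}-\eta_y)-L\eta_y\|y_{i,k}-\bar y_k\|-2\eta_y\|v_{i,k}^y-G\| .
\end{aligned}
$$
Average over $i$, and use $\frac1n\sum_i\ell_{i,k}\ge\ell_k$ and Lemma 3:
$$
\langle G,\bar\delta_k^y\rangle\ge\mu\eta_y(\ell_k-\eta_y)-\tfrac12L\eta_y\omega-2\eta_y\mathcal E_k^y . \tag{7}
$$

*Dual gap.* Let $\Gamma_k=\Phi(\bar x_k)-f(\bar z_k)\ge0$. The full gradient $\nabla f$ is $\sqrt2L$-Lipschitz, so
$$
\Gamma_{k+1}\le\Gamma_k+L\eta_x\ell_k-\langle G,\bar\delta_k^y\rangle+\kappa L\eta_x^2+\frac L{\sqrt2}(\eta_x^2+\eta_y^2).
$$
The last two terms sum to at most $\frac54L\eta_y^2$. We also have $L\eta_x\le\mu\eta_y/2$ and $\eta_y\le\omega/3$. With (7), this gives
$$
\Gamma_{k+1}\le\Gamma_k-\tfrac12\mu\eta_y\ell_k+2\eta_y\mathcal E_k^y+2L\eta_y\omega .
$$
Telescoping yields
$$
\frac1K\sum_k\mathbb E\ell_k\le\frac2\mu\Big(\frac{\Delta_y}{K\eta_y}+2\mathcal E^y+2L\omega\Big).
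$$
Finally, telescope (6), substitute this bound, and use $\eta_x\le\omega$. $\square$

The next lemma is the only place where the proof of Theorem 2 uses the Lipschitz Jacobian.

**Lemma 5 (Probes).** *The probe $D_i^a(z;s)$ has variance at most $\sigma_a^2\|s\|^2/r^2$, and its mean has norm at most $L\|s\|$. Suppose that $a=y$, or that $a=x$ and the primal part of $s$ is zero. If $z'$ and $z'-s$ are feasible, then*
$$
\big\|\mathbb ED_i^a(z;s)-\big(\nabla_af_i(z')-\nabla_af_i(z'-s)\big)\big\|
\le H\|s\|\big((1+\chi)r+\|z-z'\|+\|s\|\big).
$$

*Proof.* The first two claims follow from Assumptions 3 and 2, respectively.

Let $J^y=[B\ \ C]$ be the Jacobian of $\nabla_yf_i$, split into its primal and dual blocks, and let $J^x=[0\ \ B^T]$. Both maps are $H$-Lipschitz. For the directions $s$ allowed in the statement, every feasible segment satisfies
$$
\nabla_af_i(w+s)-\nabla_af_i(w)=\int_0^1J^a(w+ts)\,s\,dt .
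$$
For $a=y$ this is immediate. For $a=x$ it follows by differentiating, with respect to $x$, the identity
$$
f_i(x,y+u)-f_i(x,y)=\int_0^1\langle\nabla_yf_i(x,y+tu),u\rangle\,dt .
$$

Thus $\mathbb ED_i^a(z;s)$ is an average of $J^a(w)s$ over points $w$ within distance $(1+\chi)r$ of $z$. The gradient difference is an average of $J^a(w')s$ over points $w'$ within distance $\|s\|$ of $z'$. The Lipschitz property of $J^a$ gives the claim. $\square$

**Lemma 6 (Error of the averaged estimates).** *For $a\in\{x,y\}$,*
$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\bar m_k^a-\nabla_af(\bar z_k)\|
\le\mathbb I_{a=x}\frac{L_x\eta_x}{\beta_x}+\frac{\sigma_a}{\sqrt n}\Big(\sqrt{\beta_a}+\frac\omega{r\sqrt{\beta_a}}+\frac1{\beta_aK}\Big)+\frac b{\beta_a}+L\omega .
$$

*Proof.* Define the targets
$$
T_k^x=\frac1n\sum_i\nabla_xf_i(\bar x_k,y_{i,k}),\qquad T_k^y=\frac1n\sum_i\nabla_yf_i(z_{i,k}).
$$
By Lemma 3, $\|T_k^a-\nabla_af(\bar z_k)\|\le L\omega/2$. Let $e_k=\bar m_k^a-T_k^a$. Write $\bar D_k$ and $\bar g_{k+1}$ for the node averages of the probes and of the fresh gradients in Step 3. Then
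$$
e_{k+1}=(1-\beta_a)e_k+(1-\beta_a)\big(\bar D_k-T_{k+1}^a+T_k^a\big)+\beta_a\big(\bar g_{k+1}-T_{k+1}^a\big).
$$
Condition on the history before Step 3, which determines $\mathbf z_{k+1}$. Write the sum of the last two terms as $u_k+\xi_k$, where $u_k$ is its conditional mean. Independence and Lemmas 3 and 5 give
$$
\mathbb E\|\xi_k\|^2\le\frac{\sigma_a^2}n\Big(\beta_a^2+\frac{\omega^2}{r^2}\Big).
$$

For $a=y$, apply Lemma 5 with $z=z'=z_{i,k+1}$ and average over $i$. Lemma 3 then gives $\|u_k\|\le b$.

For $a=x$, split the increment of the target as
$$
\begin{aligned}
T_{k+1}^x-T_k^x={}&\frac1n\sum_i\big[\nabla_xf_i(\bar x_{k+1},y_{i,k+1})-\nabla_xf_i(\bar x_{k+1},y_{i,k})\big]\\
&+\frac1n\sum_i\big[\nabla_xf_i(\bar x_{k+1},y_{i,k})-\nabla_xf_i(\bar x_k,y_{i,k})\big].
\end{aligned}
$$
Apply Lemma 5 with $z=z_{i,k+1}$ and $z'=(\bar x_{k+1},y_{i,k+1})$. By Cauchy–Schwarz and Lemma 3, the first average is within $b$ of the conditional mean of $\bar D_k$. The second average has norm at most $L_x\eta_x$. The conditional mean of $\bar g_{k+1}$ is within $L\omega/2$ of $T_{k+1}^x$. Hence
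$$
\|u_k\|\le b+L_x\eta_x+\beta_xL\omega/2 .
$$

In both cases,
$$
e_k=(1-\beta_a)^ke_0+\sum_{j<k}(1-\beta_a)^{k-1-j}(u_j+\xi_j),\qquad\mathbb E\|e_0\|\le\frac{\sigma_a}{\sqrt n}.
$$
The $\xi_j$ are martingale differences, so their weighted sum has second moment at most $\sup_j\mathbb E\|\xi_j\|^2/\beta_a$. Sum the geometric series for the other terms and average over $k$ to obtain the result. $\square$

**Lemma 7 (Tracking error).** *For $a\in\{x,y\}$, we have $\bar v_k^a=\bar m_k^a$ and*
$$
\frac1K\sum_{k=0}^{K-1}\mathbb E|(\mathbf v_k^a)^\perp|
\le\tau\Big(\frac{\zeta+\sigma_a}K+2\sigma_a\beta_a+\frac{2\sigma_a\omega}r+5L\omega\Big).
$$

*Proof.* We drop the superscript $a$. The identity follows by induction from $\mathbf 1^TW=\mathbf 1^T$.

Let $\mathbf G_k=(\nabla_af_i(z_{i,k}))_i$ and $\mathbf e_k=\mathbf m_k-\mathbf G_k$. Then
$$
\mathbf e_{k+1}=(1-\beta_a)\big(\mathbf e_k+\mathbf D_k-\mathbf G_{k+1}+\mathbf G_k\big)+\beta_a(\mathbf g_{k+1}-\mathbf G_{k+1}).
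$$
Lemmas 3 and 5 give $|\mathbf G_{k+1}-\mathbf G_k|\le L\omega$ and
$$
\mathbb E|\mathbf D_k-\mathbf G_{k+1}+\mathbf G_k|\le P:=2L\omega+\sigma_a\omega/r .
$$
By induction, $\mathbb E|\mathbf e_k|\le\sigma_a+P/\beta_a$. The recursion then gives $\mathbb E|\mathbf e_{k+1}-\mathbf e_k|\le2\beta_a\sigma_a+2P$, and therefore
$$
\mathbb E|\mathbf m_{k+1}-\mathbf m_k|\le2\beta_a\sigma_a+2P+L\omega .
$$
To conclude, sum the inequality $|\mathbf v_{k+1}^\perp|\le\lambda|\mathbf v_k^\perp|+|\mathbf m_{k+1}-\mathbf m_k|$ over $k$ and use $\mathbb E|\mathbf v_0^\perp|\le\zeta+\sigma_a$. $\square$

### A.3 Proof of Theorem 1

We take $z_0=0$ and give all nodes the same function, with independent samples. It then suffices to bound the total number of calls from below by a constant times each term in the bracket of (3).

**Rescaling Lemma 2.** Fix $\Delta_1,L_1,\epsilon_1,\sigma>0$ and $H_1\in(0,\infty]$. Put
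$$
\Lambda=\Delta_1\min\big\{L_1\epsilon_1^{-2},\ \sqrt{H_1}\,\epsilon_1^{-3/2}\big\},
$$
and choose
$$
\alpha=3\epsilon_1,\quad
\ell=\max\Big\{\frac{C_0\alpha}{L_1},\sqrt{\frac{C_0\alpha}{H_1}}\Big\},\quad
T=\Big\lfloor\frac{\Delta_1}{C_0\alpha\ell}\Big\rfloor,\quad
q=\min\Big\{1,\frac{C_0\alpha^2}{\sigma^2}\Big\}.
$$
There is an absolute constant $C_1$ such that $\Lambda\ge C_1$ implies $T\ge8$ and $T\asymp\Lambda$. Assume that $\Lambda\ge C_1$.

The function $\psi(v)=\alpha\ell\,\hat F(v/\ell)$ has initial gap at most $\Delta_1$, an $L_1$-Lipschitz gradient and an $H_1$-Lipschitz Hessian. Its rescaled oracle has variance at most $\sigma^2$.

Count the output as one additional query, and note that $T/(4q)+1\le(T-2)/(2q)$. By Lemma 2, an algorithm that makes at most $T/(4q)$ calls outputs a point with $\|\nabla\psi\|\ge\frac32\epsilon_1$ with probability at least $1/2$. Thus
$$
\text{finding an }\epsilon_1\text{-stationary point of }\psi\text{ with probability }2/3\text{ takes }\gtrsim\Lambda\sigma^2/\epsilon_1^2\text{ calls.} \tag{8}
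$$

**First term.** Take $f(x,y)=\psi(x)-\frac\mu2y^2$ with $(\Delta_1,L_1,H_1,\epsilon_1,\sigma)=(\Delta,L,\infty,\epsilon,\sigma_x)$. The Jacobian of $\nabla_yf$ is constant, so the instance is admissible for every $H\ge0$. If $c\le1/C_1$, then (8) gives $\Omega(L\Delta\sigma_x^2\epsilon^{-4})$.

**Third term.** Let $b_0=5\epsilon/(2\kappa)$, and consider the scalar instances
$$
f_\pm(x,y)=\tfrac L2xy-\tfrac\mu2y^2\pm b_0y ,
$$
with additive $\mathcal N(0,\sigma_y^2)$ noise on the dual gradient. They satisfy Assumptions 1–3 with $H=0$, and $\Phi_\pm(x)=(Lx/2\pm b_0)^2/(2\mu)$. Both initial gaps equal $b_0^2/(2\mu)\le\epsilon^2/L\le\Delta$.

Since $\Phi_+'-\Phi_-'=5\epsilon/2$, no point is $\epsilon$-stationary for both instances. For a successful algorithm, the laws of the two transcripts must therefore be at total variation distance at least $1/3$. Each call contributes at most $2b_0^2/\sigma_y^2$ to their relative entropy. By Pinsker's inequality, the number of calls is at least $\sigma_y^2/(9b_0^2)\asymp\kappa^2\sigma_y^2/\epsilon^2$.

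**Second term.** Use the lift (2) with
$$
(\Delta_1,L_1,H_1,\epsilon_1,\sigma)=(\Delta/2,\ \mu,\ H,\ 3\epsilon/\sqrt\kappa,\ \sigma_y).
$$
The second term in the bracket of (3) is then of order $\Lambda\sigma_y^2/\epsilon_1^2$. If $\Lambda<C_1$, which includes the case $H=0$, it is at most a constant times the third term. So assume that $\Lambda\ge C_1$.

Put $\nu=\sqrt\kappa/2\ge1$. The function (2) is $\mu$-strongly concave in $y$, and its full Hessian is $H$-Lipschitz. Its partial gradients have Lipschitz constants at most
$$
2\mu\nu\sqrt{1+\nu^2}\le L\qquad\text{and}\qquad\mu+2\mu\sqrt{1+\nu^2}\le L,
$$
where we used $\kappa\ge4$. Strong concavity and the $\mu$-smoothness of $\psi$ give
$$
\Phi(0)-f(0,0)\le\frac{\|\nabla\psi(0)\|^2}{2\mu}\le\psi(0)-\inf\psi\le\frac\Delta2 .
$$
Since $f(0,0)=\psi(0)$ and $\Phi(x)\ge\psi(\nu x)\ge\inf\psi$, the primal gap is at most $\Delta$. The instance is therefore admissible.

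At $y^*=y^*(x)$ we have $\nabla\psi(y^*)=2\mu(y^*-\nu x)$ and $\nabla\Phi(x)=\nu\nabla\psi(y^*)$. Hence
$$
\|\nabla\psi(\nu x)\|\le\|\nabla\psi(y^*)\|+\mu\|y^*-\nu x\|=\frac3{\sqrt\kappa}\|\nabla\Phi(x)\| .
$$
An $\epsilon$-stationary point $x$ of $\Phi$ thus gives the $\epsilon_1$-stationary point $\nu x$ of $\psi$. Each oracle call for $f$ can be simulated with at most one call for $\psi$, so (8) completes the proof. $\square$

### A.4 Proof of Theorem 2 and Corollary 1

The conditions on $K$ ensure that $\eta_y/\eta_x=K^{1/28}/\gamma\ge2\kappa$, that $\beta_x\le1$, and that $r\le r_0$. Lemmas 6 and 7 give
$$
\mathcal E^a\le\mathbb I_{a=x}\frac{L_x\eta_x}{\beta_x}+\sigma_a\sqrt{\frac{\beta_a}n}+R_a,
$$
where
$$
R_a=\frac b{\beta_a}+\frac{\sigma_a}{\sqrt n}\Big(\frac\omega{r\sqrt{\beta_a}}+\frac1{\beta_aK}\Big)+\tau\Big(\frac{\zeta+\sigma_a}K+2\sigma_a\beta_a+\frac{2\sigma_a\omega}r+6L\omega\Big).
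$$
By Lemma 4, the left side of (4) is at most
$$
\left[\frac\Delta{K\eta_x}+\frac{2L_x\eta_x}{\beta_x}+2\sigma_x\sqrt{\frac{\beta_x}n}\right]
+\left[2R_x+8\kappa R_y+8\kappa\sigma_y\sqrt{\frac{\beta_y}n}+\frac{4\kappa\Delta_y}{K\eta_y}+9\kappa L\omega\right].
$$
The first bracket equals the first term of (4).

For the second bracket, note that $\omega=3\tau K^{-5/7}$, $\omega/r=3\tau K^{-4/7}$ and $b\le3\tau H(1+\chi+6\tau)K^{-6/7}$. The terms of $R_a$ therefore have the following orders in $K$.

| | $b/\beta_a$ | $\omega/(r\sqrt{\beta_a})$ | $1/(\beta_aK)$ | Last group |
|---|---|---|---|---|
| $a=x$ | $K^{-5/14}$ | $K^{-9/28}$ | $K^{-1/2}$ | $K^{-1/2}$ |
| $a=y$ | $K^{-2/7}$ | $K^{-2/7}$ | $K^{-3/7}$ | $K^{-4/7}$ |

Also, $\sqrt{\beta_y}=1/(K\eta_y)=K^{-2/7}$. Every term in the second bracket is thus at most $K^{-2/7}$ times a polynomial in the stated quantities. This proves Theorem 2. Corollary 1 follows by substituting the two choices of $(\gamma,\beta)$. $\square$

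### A.5 Proof of Theorem 3 and Corollary 2

**Normalization.** Communication is unrestricted, so all nodes can query the same point and average their answers exactly. Under Assumption 4 this is possible on the given graph, because $\mathbf J$ is a polynomial in $W$. One sample per node then gives one call to an oracle $g^a$ for $f$ with variance at most $\sigma_a^2/n$.

Replace $(x,y)$ by $(\sqrt Lx,\sqrt\mu y)$ and keep the same names. In these variables:

- $f$ is $1$-strongly concave in $y$, and $\nabla\Phi$ is $2\kappa$-Lipschitz.
- $\nabla_xf$ is $1$-Lipschitz in $x$ and $\sqrt\kappa$-Lipschitz in $y$.
- $G:=\nabla_yf$ is $\sqrt\kappa$-Lipschitz in $x$ and $\kappa$-Lipschitz in $y$, and its Jacobian is $H\mu^{-3/2}$-Lipschitz.

The target accuracy and the variances become
$$
\varepsilon=\frac\epsilon{\sqrt L},\qquad s_x^2=\frac{\sigma_x^2}{nL},\qquad s_y^2=\frac{\sigma_y^2}{n\mu},\qquad s^2=s_x^2+s_y^2 .
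$$
Set
$$
h=\max\Big\{\frac H{\mu^{3/2}},\frac{\varepsilon^3}{\Delta^2}\Big\},\quad
\vartheta=\min\{1,\sqrt{h\varepsilon}\},\quad
T=\Big\lceil\frac\Delta{\varepsilon^2}\Big\rceil,\quad
Q=\frac{s_x^2+\vartheta s_y^2}{\varepsilon^2}.
$$
The Jacobian of $G$ is $h$-Lipschitz, and $\vartheta\ge1/T$.

**Proximal subproblems.** For a center $u$, let $\phi_u(x,y)=f(x,y)+\|x-u\|^2$. This function is $1$-strongly convex in $x$ and $1$-strongly concave in $y$. Denote its saddle point by $\hat z_u=(\hat x_u,\hat y_u)$, and put
$$
F_u=(\nabla_x\phi_u,-\nabla_y\phi_u),\qquad\Psi_u=\Phi+\|\cdot-u\|^2,\qquad M(u)=\min\Psi_u=\phi_u(\hat z_u).
$$
For $z=(x,y)$ and $z'=(x',y')$, strong convexity and concavity give
$$
\langle F_u(z),z-z'\rangle\ge\phi_u(x,y')-\phi_u(x',y)+\tfrac12\|z-z'\|^2 . \tag{9}
$$
In particular, $F_u$ is $1$-strongly monotone. Consequently,
$$
\|\hat z_u-\hat z_{u'}\|\le\|F_u(\hat z_{u'})\|=2\|u-u'\| . \tag{10}
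$$

**Transport.** Suppose that $m$ estimates $G(a)$, with error $e=m-G(a)$. For $\theta\in(0,1]$, let
$$
\mathcal T(a,m;z,\theta,B)=(1-\theta)m+\theta\,g_B^y\Big(a+\frac{z-a}\theta\Big),
$$
where $g_B^y$ is the mean of $B$ calls. This is the estimator of Arnold et al. (2019). Expand $G$ around $z$ at both $a$ and $a+(z-a)/\theta$. The linear terms cancel, which gives
$$
\|\mathbb E\mathcal T-G(z)\|\le(1-\theta)\Big(\|e\|+\frac{h\|z-a\|^2}{2\theta}\Big),\qquad
\operatorname{Var}\mathcal T\le\frac{\theta^2s_y^2}B . \tag{11}
$$
For $z=a$ and $\theta=0$, we set $\mathcal T=m$.

---

**Algorithm 2: Proximal descent ascent with transport**

**Initialization:** $c_1=10^{-3}$, $\eta=c_1^3/(\kappa+Q)$ and $a_0=z_0$. Let $m_0$ be the mean of $1+\lceil s_y^2/\varepsilon^2\rceil$ calls $g^y(a_0)$.

**First phase.** For $t=0,\dots,T-1$, let $x_t$ be the primal part of $a_t$ and do the following.

1. Starting from $w=a_t$, take $\lceil10/\eta\rceil$ steps $w\leftarrow w-\eta\hat F$. At $w=(x,y)$, use
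$$
\hat F=\Big(g^x(w)+2(x-x_t),\ -\mathcal T\big(a_t,m_t;w,\min\{1,h\|w-a_t\|/c_1\},1\big)\Big).
$$
Let $a_{t+1}$ be the last iterate, and put $\ell_t=\|a_{t+1}-a_t\|$.

2. Set $\theta_t=\min\{1,\sqrt{h\varepsilon}\,(1+\ell_t/\varepsilon)\}$ and $B_t=1+\lceil\theta_ts_y^2/\varepsilon^2\rceil$. Update
$$
m_{t+1}=\mathcal T(a_t,m_t;a_{t+1},\theta_t,B_t).
$$

**Second phase.** Draw $t$ uniformly from $\{0,\dots,T-1\}$, and set $u=x_t$ and $w=a_t$. For stages $j=1,\dots,\lceil\log_2(2\kappa)\rceil$, continue from the current $w$ with $\lceil8/\eta_j\rceil$ steps
$$
w\leftarrow w-\eta_j\big(g^x(w)+2(x-u),\,-g^y(w)\big),\qquad
\eta_j=\frac1{64\kappa+2^js^2/\varepsilon^2}.
$$

**Output:** the mean $\tilde x$ of the primal query points of the last stage.

---

**Lemma 8 (One descent-ascent step).** *Let $I(w)=\langle F_u(w),w-\hat z_u\rangle$. Then*
$$
\|w-\hat z_u\|^2\le I(w),\qquad\|F_u(w)\|^2\le16\kappa I(w). \tag{12}
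$$
*If $\hat F$ estimates $F_u(w)$ with bias of norm at most $b'$ and variance at most $V$, and if $0<\eta'\le1/(64\kappa)$, then*
$$
\mathbb E\|w-\eta'\hat F-\hat z_u\|^2\le(1-\eta')\|w-\hat z_u\|^2+\eta'(3b'^2+\eta'V). \tag{13}
$$

*Proof.* Write $w=(x,y)$ and $R=\|w-\hat z_u\|$. The first inequality in (12) is strong monotonicity. The Lipschitz bounds give
$$
\|\nabla_x\phi_u(w)\|^2\le\big(3\|x-\hat x_u\|+\sqrt\kappa\|y-\hat y_u\|\big)^2\le10\kappa R^2 .
$$
The function $\phi_u(\hat x_u,\cdot)$ is $\kappa$-smooth and is maximized at $\hat y_u$, so
$$
\|\nabla_y\phi_u(w)\|^2\le2\kappa R^2+2\|\nabla_y\phi_u(\hat x_u,y)\|^2
\le2\kappa R^2+4\kappa\big(\phi_u(\hat z_u)-\phi_u(\hat x_u,y)\big).
$$
By (9) and $\phi_u(\hat z_u)\le\phi_u(x,\hat y_u)$, the last difference is at most $I(w)$. This proves (12).

Expanding the square, the left side of (13) is at most
$$
R^2-2\eta'I(w)+\eta'\big(\tfrac12R^2+2b'^2\big)+32\kappa\eta'^2I(w)+2\eta'^2b'^2+\eta'^2V .
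$$
Now use $32\kappa\eta'\le\frac12$ and $I(w)\ge R^2$. $\square$

**Lemma 9 (First phase).** *Let $\hat z_t=(\hat x_t,\hat y_t)$ be the saddle point for the center $x_t$, and let $\varrho_t=\|a_t-\hat z_t\|$. Then*
$$
\frac1T\sum_{t<T}\mathbb E\varrho_t^2\lesssim\varepsilon^2,\qquad\frac1T\sum_{t<T}\mathbb E\ell_t\lesssim\varepsilon .
$$

*Proof.* Let $\iota_t=\|a_{t+1}-\hat z_t\|$ and $e_t=m_t-G(a_t)$.

*Inner loop.* Consider an inner iterate $w$, and put $\ell=\|w-a_t\|$ and $R=\|w-\hat z_t\|$. By (11), the bias of $\hat F$ is at most $\|e_t\|+c_1\ell/2$. Moreover,
$$
\min\Big\{1,\frac{h\ell}{c_1}\Big\}^2\le\min\{1,h\varepsilon\}^2\max\Big\{1,\frac{\ell^2}{c_1^2\varepsilon^2}\Big\}\le\frac{\vartheta(\varepsilon^2+\ell^2)}{c_1^2\varepsilon^2}.
$$
The variance $V$ of $\hat F$ therefore satisfies $\eta V\le\eta Q(\varepsilon^2+\ell^2)/c_1^2\le c_1(\varepsilon^2+\ell^2)$.

Since $\ell^2\le2R^2+2\varrho_t^2$, inequality (13) bounds the conditional mean of the next squared distance by
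$$
(1-\eta/2)R^2+\eta\big(6\|e_t\|^2+c_1\varepsilon^2+4c_1\varrho_t^2\big).
$$
Iterate this $\lceil10/\eta\rceil$ times, and use $\exp(-5)+8c_1\le1/52$. We obtain
$$
\mathbb E\iota_t^2\le\tfrac1{52}\mathbb E\varrho_t^2+12\,\mathbb E\|e_t\|^2+\varepsilon^2 . \tag{14}
$$

*Outer loop.* Put $d_t=\|x_t-\hat x_t\|$. By (10),
$$
\varrho_{t+1}\le\iota_t+2\|x_{t+1}-x_t\|\le3\iota_t+2d_t .
$$
We also have
$$
M(x_{t+1})\le\Phi(\hat x_t)+\|\hat x_t-x_{t+1}\|^2\le M(x_t)-d_t^2+\iota_t^2 .
$$
Together these give $\varrho_{t+1}^2\le8\big(M(x_t)-M(x_{t+1})\big)+26\iota_t^2$.

To bound $\varrho_0$, use strong concavity and then strong convexity:
$$
\Phi(x_0)\ge\phi_{x_0}(x_0,\hat y_0)+\tfrac12\|y^*(x_0)-\hat y_0\|^2\ge M(x_0)+\tfrac12\|(x_0,y^*(x_0))-\hat z_0\|^2 .
$$
Since $M\ge\inf\Phi$ and $\frac12\|y_0-y^*(x_0)\|^2\le\Delta_y\le\Delta$, it follows that $\varrho_0^2\le8\Delta$. Telescoping yields
$$
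\sum_{t<T}\varrho_t^2\le16\Delta+26\sum_{t<T}\iota_t^2 . \tag{15}
$$

*Transport error.* We have $\vartheta\le\theta_t\le\vartheta(1+\ell_t/\varepsilon)$. If $\theta_t<1$, then $h\ell_t^2\le\varepsilon\theta_t^2$. Thus, for every value of $\theta_t$, inequality (11) shows that $m_{t+1}$ has conditional bias at most $(1-\theta_t)\|e_t\|+\theta_t\varepsilon$ and conditional variance at most $\theta_t\varepsilon^2$.

By convexity of the square, the conditional mean of $\|e_{t+1}\|^2$ is at most $(1-\theta_t)\|e_t\|^2+2\theta_t\varepsilon^2$. Hence
$$
\mathbb E\|e_{t+1}\|^2\le(1-\vartheta)\mathbb E\|e_t\|^2+2\vartheta(\varepsilon^2+\varepsilon\,\mathbb E\ell_t).
$$
Sum over $t$, and use $\mathbb E\|e_0\|^2\le\varepsilon^2$ and $1/\vartheta\le T$:
$$
\sum_{t<T}\mathbb E\|e_t\|^2\le3T\varepsilon^2+2\varepsilon\sum_{t<T}\mathbb E\ell_t . \tag{16}
$$

*Combining the bounds.* By induction on $t$, all the second moments above are finite. Let $X^2=\frac1T\sum_{t<T}\mathbb E(\varrho_t^2+\iota_t^2)$. Since $\ell_t\le\varrho_t+\iota_t$, we have $\frac1T\sum_{t<T}\mathbb E\ell_t\le\sqrt2X$. Inequalities (14)–(16) and $\Delta\le T\varepsilon^2$ now give
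$$
X^2\lesssim\varepsilon^2+\frac1T\sum_{t<T}\mathbb E\|e_t\|^2\lesssim\varepsilon^2+\varepsilon X .
$$
Therefore $X\lesssim\varepsilon$, which proves both claims. $\square$

**Lemma 10 (Second phase).** *The output satisfies $\mathbb E\|\nabla\Phi(\tilde x)\|^2\lesssim\varepsilon^2$.*

*Proof.* By Lemma 9, the phase starts with $\mathbb E\|w-\hat z_u\|^2\lesssim\varepsilon^2$. In particular, $\mathbb E\|u-\hat x_u\|^2\lesssim\varepsilon^2$. By (13), stage $j$ multiplies $\mathbb E\|w-\hat z_u\|^2$ by at most $\exp(-8)$ and adds at most $\eta_js^2\le2^{-j}\varepsilon^2$.

Consider the last stage. Denote its stepsize by $\eta'$, its query points by $w_0,\dots,w_{N-1}$, and its estimates by $\hat F_k=F_u(w_k)+\xi_k$. With $R_0=\|w_0-\hat z_u\|$, we have
$$
\mathbb ER_0^2+\eta's^2\lesssim\varepsilon^2/\kappa,\qquad\eta'N\ge8 . \tag{17}
$$
Expanding $\|w_{k+1}-z'\|^2$ and telescoping gives, simultaneously for all $z'$,
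$$
\frac1N\sum_k\langle\hat F_k,w_k-z'\rangle\le\frac{\|w_0-z'\|^2}{16}+S,\qquad
S:=\frac{\eta'}{2N}\sum_k\|\hat F_k\|^2 . \tag{18}
$$
First take $z'=\hat z_u$. Together with (12), this gives
$$
\mathbb ES\le\frac1{8N}\sum_k\mathbb EI(w_k)+\frac{\eta's^2}2\le\frac18\Big(\frac{\mathbb ER_0^2}{16}+\mathbb ES\Big)+\frac{\eta's^2}2 .
$$
By (17), it follows that $\mathbb ES\lesssim\varepsilon^2/\kappa$.

Next let $(\tilde x,\tilde y)=\frac1N\sum_kw_k$, and take $z'=(\hat x_u,y^*(\tilde x))$. By (9), Jensen's inequality and strong concavity,
$$
\begin{aligned}
\frac1N\sum_k\langle F_u(w_k),w_k-z'\rangle
&\ge\Psi_u(\tilde x)-M(u)+\tfrac12\|\tilde y-\hat y_u\|^2+\tfrac12\|\tilde y-y^*(\tilde x)\|^2\\
&\ge\Psi_u(\tilde x)-M(u)+\tfrac14\|z'-\hat z_u\|^2 .
\end{aligned}
$$
Put $\tilde\xi=\frac1N\sum_k\xi_k$. By (18) and Young's inequality, the left side is at most
$$
\frac{R_0^2+\|z'-\hat z_u\|^2}8+S-\frac1N\sum_k\langle\xi_k,w_k-\hat z_u\rangle+2\|\tilde\xi\|^2+\frac{\|z'-\hat z_u\|^2}8 .
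$$
The terms in $\|z'-\hat z_u\|^2$ cancel. The remaining sum has mean zero, and $\mathbb E\|\tilde\xi\|^2\le s^2/N\le\eta's^2/8$. Hence
$$
\mathbb E\big[\Psi_u(\tilde x)-M(u)\big]\lesssim\varepsilon^2/\kappa .
$$

The function $\Psi_u$ is $1$-strongly convex and $4\kappa$-smooth. Therefore $\mathbb E\|\nabla\Psi_u(\tilde x)\|^2\lesssim\varepsilon^2$ and $\mathbb E\|\tilde x-\hat x_u\|^2\lesssim\varepsilon^2$. The lemma follows from the identity
$$
\nabla\Phi(\tilde x)=\nabla\Psi_u(\tilde x)-2(\tilde x-\hat x_u)-2(\hat x_u-u).\qquad\square
$$

*Proof of Theorem 3.* Lemma 9 gives $\sum_t\mathbb E\theta_t\lesssim\vartheta T$. The first phase therefore makes $O(T(\kappa+Q)+s_y^2/\varepsilon^2)$ calls in expectation. The second phase makes $O(\kappa\log(2\kappa)+\kappa s^2/\varepsilon^2)$ calls. Since $T\le2\Delta/\varepsilon^2$, the expected total is at most a constant times
$$
\frac{\Delta(s_x^2+\vartheta s_y^2)}{\varepsilon^4}+\frac{\kappa(s_x^2+s_y^2)}{\varepsilon^2}+\frac{\kappa\Delta}{\varepsilon^2}+\kappa\log(2\kappa). \tag{19}
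$$
In the original variables,
$$
\kappa L\vartheta\le\min\{\kappa L,\ \kappa^{7/4}\sqrt{H\epsilon}\}+\frac{\kappa\epsilon^2}\Delta ,
$$
so (19) is at most a constant times the right side of (5).

Run the algorithm with $\epsilon$ reduced by a suitable absolute factor, and stop it if it exceeds six times the bound on its expected number of calls. By Lemma 10 and Markov's inequality, an inaccurate output and an early stop each have probability at most $1/6$. This proves (5).

Now let $\sigma_x=\sigma_y=\sigma$ with $\sigma^2\ge n\epsilon\sqrt{L\Delta}$. The third term of $\mathsf N$ dominates $\kappa\sigma^2/(n\epsilon^2)$. It is also at least $\kappa^2\ge\kappa\log(2\kappa)$. Applying the arithmetic-geometric mean inequality to the first and third terms gives
$$
\mathsf N(\epsilon)\ge\frac{2\kappa\sigma^2\sqrt{L\Delta}}{n\epsilon^3}\ge\frac{2\kappa L\Delta}{\epsilon^2}.
$$
Thus $N^*\lesssim\mathsf N$, and Theorem 1 gives the reverse inequality. $\square$

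*Proof of Corollary 2.* The instances used for the second and third terms of Theorem 1 have $H$-Lipschitz full Hessians. This gives the lower bound.

For the upper bound, note that the normalized full gradient $\nabla f$ now has an $h$-Lipschitz Jacobian. In the first phase, let $m_t$ estimate $\nabla f(a_t)$, and use $\mathcal T$ for both blocks. Inequality (11) and Lemma 9 then hold with $G=\nabla f$ and with $(s_x^2,s_y^2)$ replaced by $(0,s^2)$. The second phase is unchanged.

Since $s^2\le2s_y^2$, the first term of (19) becomes $O(\Delta\vartheta s_y^2/\varepsilon^4)$. The total is therefore at most an absolute constant times $\kappa^{7/4}\sqrt H\Delta\sigma^2/(n\epsilon^{7/2})$, plus terms of order at most $\epsilon^{-2}$. These terms are dominated for all sufficiently small $\epsilon$. $\square$
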